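# Noise Amplification in HyNTP with a Common Hold: An Order-Optimal Bound on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to an absolute constant, how much the hybrid time synchronization algorithm HyNTP can amplify bounded errors in the timestamps that its nodes produce. We assume that the normalized step $\theta$ of the algorithm is less than one, and that either the nodes share a hold exponent or communication is periodic. The worst-case gain from timestamp errors to clock offsets, over strongly connected digraphs with $n$ nodes, is then of order $n/(1-\theta)$. The bound is independent of the convergence rate, which can be exponentially small in $n$. It follows from an inequality for finite Markov chains: the semigroup of any chain with $n$ states, reversible or not, has length $O(n)$ in total variation. We also show that, under aperiodic communication, a different hold exponent at a single node can make the gain exponential in $n$. Ending each correction early restores the linear bound.

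## 1 Introduction

### 1.1 Motivation

The accuracy of a synchronized network is limited by the accuracy of its timestamps. A consensus-based algorithm feeds every erroneous timestamp back into the clocks, where its effect remains until the network averages it out. On a directed network this can take exponentially many rounds in the number of nodes, even if each node listens to at most two others. It is natural to ask whether the errors can accumulate throughout that time.

We study this question for HyNTP, the algorithm of Guarro and Sanfelice [1]. Its nodes exchange timestamps at common, aperiodic instants. Each node then applies its correction through an exponential hold, until the next exchange overwrites it. Thus, the fraction of a correction that takes effect depends both on the schedule and on the exponent of the hold. We show that the interaction between these two decides whether the worst-case amplification is linear or exponential.

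### 1.2 Background and Related Work

Consensus-based clock synchronization includes the proportional-integral scheme in [2] and Average TimeSynch [3]. For HyNTP with identical parameters at all nodes, [1, Section 6.1] gives an input-to-state stability (ISS) estimate with respect to timestamp noise. That estimate relies on a diagonalization of the Laplacian and on solutions to matrix inequalities. Its dependence on the network is not quantified.

The closest analysis of scaling is by Frasca, Carli, Fagnani, and Zampieri [4], in whose quantized averaging algorithm the errors enter in the same way. Their worst-case bounds concern average-preserving updates and are expressed through spectral properties of the update matrix $P$. The relevant quantity, there and here, is a sum of norms of the increments $P^{k+1}-P^k$. Baillon and Bruck [5] proved that the increments of a lazy iteration are $O(k^{-1/2})$ in any dimension, and Cominetti, Soto, and Vaisman [6] extended this to varying steps. This estimate is not summable. Truncating it at the mixing time gives a bound that can be exponential in $n$; see Section 7.

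Two classical results suggest that the number of states alone should limit the amplification. Dmitriev and Dynkin [7] showed that the eigenvalues of an $n$-state generator lie in a sector whose boundary makes an angle $\pi/n$ with the imaginary axis. Aldous and Shepp [8] showed that an absorption time built from $n$ states has variance at least $1/n$ times its squared mean. Neither result controls the sum of the increments, since eigenvectors can be badly conditioned and many time scales can contribute. To our knowledge, no bound on this sum that is linear in $n$ has appeared for general chains.

Our proof uses a known description of a Markov trajectory as a loop-erased path together with a Poisson family of loops; see Wilson [9] and Le Jan [10]. We derive the version that we need from Mason's gain formula [11]. The new step is to show that a chain which moves a long distance at one time scale must have many fast modes in a specific band. Summing over the bands counts each mode a bounded number of times.

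### 1.3 Contributions

- In Section 4, we bound the noise gain of HyNTP by a constant times $n/(1-\theta)$, when $\theta<1$ and either the hold exponents agree or the events are periodic. The bound is uniform in the digraph, the local gains, and the schedule. Directed cycles attain its order.
- In Section 5, we prove the underlying inequality $\int_0^\infty\|Le^{-tL}\|\,dt\le Cn$ for every weighted Laplacian $L$, and transfer it to aperiodic products.
- In Section 6, we construct digraphs of in-degree at most two on which aperiodic events and one mismatched exponent give a gain of at least $c\,2^{n/2}$. We also give a modification of the hold that removes this effect.

### 1.4 Organization and Notation

Section 2 collects the tools, Section 3 poses the problem, and Section 4 states the main results. Section 5 proves them, with the proofs of the lemmas deferred to the appendix. Section 6 treats mismatched holds, and Section 7 compares the results with earlier estimates.

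*Notation.* For a vector $x$, $|x|_1$ and $|x|_\infty$ are the usual norms, and $\operatorname{osc}x=\max_i x_i-\min_i x_i$. For a matrix, $\|M\|=\max_i\sum_j|M_{ij}|$. A matrix is stochastic if it is nonnegative and its rows sum to one. The imaginary unit is $\mathrm i$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

## 2 Preliminaries

### 2.1 Preliminaries on Graphs and Markov Chains

Let $\mathcal G$ be a digraph without self-loops on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Node $i$ listens to the nodes in $\mathcal N(i)$, and $d_i=|\mathcal N(i)|$ is its in-degree. The Laplacian $\mathcal L$ is given by $(\mathcal Lx)_i=\sum_{k\in\mathcal N(i)}(x_i-x_k)$.

A *weighted Laplacian* is a real $n\times n$ matrix $L$ with nonpositive off-diagonal entries and zero row sums. The matrices $P_t=e^{-tL}$ are the transition matrices of the Markov chain that jumps from $i$ to $j$ at rate $-L_{ij}$. For $U\subset\mathcal V$, let $L^U$ be $L$ with the rows and columns in $U$ deleted. Then $e^{-tL^U}$ describes the chain killed on entering $U$. The empty matrix has determinant one and trace zero.

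A *path* $\pi=(i_0,\dots,i_r)$, $r\ge0$, is a sequence of distinct nodes. Its weight is $w(\pi)=\prod_{l=1}^r(-L_{i_{l-1}i_l})\ge0$, and we also write $\pi$ for its set of nodes. Mason's formula [11], which is Cramer's rule with permutations grouped by cycles, states that
$$
[(sI+L)^{-1}]_{ij}=\sum_{\pi\text{ from }i\text{ to }j}w(\pi)\,\frac{\det(sI+L^\pi)}{\det(sI+L)}\qquad\forall s>0. \tag{1}
$$
All of these determinants are positive.

### 2.2 Preliminaries on Poisson Processes

Let $\Lambda$ be a finite measure on $(0,\infty)$, and consider a Poisson process with intensity $t^{-1}\Lambda(dt)$. Let $S$ be the sum of its points, and let $Y$ be the sum of its points in $(0,\epsilon]$. Then, for $x\ge0$,
$$
\mathbb E e^{-xS}=\exp\Big(-\int_0^\infty\frac{1-e^{-xt}}{t}\,\Lambda(dt)\Big), \tag{2}
$$
and $\mathbb ES=\Lambda(0,\infty)$, $\mathbb EY=\Lambda(0,\epsilon]$, $\operatorname{Var}Y=\int_0^\epsilon t\,\Lambda(dt)$. For bounded measurable $\psi$, the Mecke equation gives
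$$
\operatorname{Cov}(Y,\psi(S))=\int_0^\epsilon\mathbb E[\psi(S+t)-\psi(S)]\,\Lambda(dt). \tag{3}
$$
See [12, Chapters 3 and 4].

## 3 Problem Statement

Each node $i$ has an adjustable clock $\tilde\tau_i$ that should advance at a prescribed rate $\sigma^*$. Let $e_i=\tilde\tau_i-\sigma^*t$. HyNTP maintains a correction $\eta_i$ and a local drift estimator, whose errors are $\varepsilon_{a_i}$ and $\varepsilon_{\tau_i}$. A timer $\tau$ triggers communication. We use the controller in [1, equation (11)], in the reduced coordinates of [1, Section 5.1], with the noise of [1, Section 6.1]. The resulting hybrid system $\mathcal H$, in the sense of [13], is
$$
\begin{aligned}
&\left.\begin{aligned}
\dot e_i&=\eta_i+\varepsilon_{a_i},\quad \dot\eta_i=h_i\eta_i,\quad\dot\tau=-1\\
\dot\varepsilon_{a_i}&=\mu_i\varepsilon_{\tau_i},\quad\dot\varepsilon_{\tau_i}=-\varepsilon_{\tau_i}-\varepsilon_{a_i}
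\end{aligned}\right\}&&\tau\in[0,T_2],\\
&\ \eta_i^+=-\gamma_i[\mathcal L(e+m)]_i,\quad\tau^+\in[T_1,T_2]&&\tau=0,
\end{aligned}\tag{4}
$$
with the other states unchanged at jumps. Here $0<T_1\le T_2$, $\gamma_i>0$, $\mu_i>0$, and $h_i\in\mathbb R$ is the *hold exponent*. The events occur at times $t_1<t_2<\cdots$ with $t_{j+1}-t_j\in[T_1,T_2]$. The noise at $t_j$ is $m_j\in\mathbb R^n$, and $\bar m=\sup_j|m_j|_\infty$. Since $e$ does not jump, we write it as a function of $t$ alone.

**Remark 3.1.** As in [1], an error belongs to the node that produces the timestamp. That node and all of its listeners use the same erroneous value, as happens when timestamps are rounded. Errors attached to individual links behave differently; see Remark 6.3.

Define
$$
\varphi_h(\nu)=\int_0^\nu\exp(hs)\,ds,\qquad D(\nu)=\operatorname{diag}\big(\gamma_i\varphi_{h_i}(\nu)\big),\qquad\theta=\max_i\gamma_id_i\varphi_{h_i}(T_2).
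$$
Each node can enforce its part of the condition $\theta<1$ from its own in-degree and $T_2$.

Let $e^{\rm nom}$ correspond to the solution with the same initial state and event times but no noise, and put $z=e-e^{\rm nom}$. The estimator is unaffected by $m$. Hence $z=0$ on $[0,t_1]$, and
$$
z(t_j+\nu)=z(t_j)-D(\nu)\mathcal L\big(z(t_j)+m_j\big)\qquad\forall\nu\in[0,t_{j+1}-t_j]. \tag{5}
$$
Let $\operatorname{gain}(\mathcal H)$ be the supremum of $\operatorname{osc}z(t)$ over $t\ge0$, admissible event times, and noises with $\bar m\le1$. This is the worst offset that unit noise can create in an initially synchronized network.

**Problem 3.1.** Determine how large $\operatorname{gain}(\mathcal H)$ can be over strongly connected digraphs with $n$ nodes, when $\theta<1$.

## 4 The Worst-Case Noise Gain

**Theorem 4.1.** *Given a strongly connected digraph with $n$ nodes, suppose that $\theta<1$ and that at least one of the following holds:*

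- *(H1) $h_1=\dots=h_n$;*
- *(H2) $T_1=T_2$.*

*Then every solution to $\mathcal H$ satisfies*
$$
|e(t)-e^{\rm nom}(t)|_\infty\le\frac{Cn}{1-\theta}\,\bar m\qquad\forall t\ge0, \tag{6}
$$
*and $\operatorname{osc}e^{\rm nom}(t)$ tends to zero exponentially. In particular, $\operatorname{gain}(\mathcal H)\le2Cn/(1-\theta)$.*

*Conversely, on the directed cycle with identical parameters at all nodes and any $\theta\in(0,1)$,*
$$
\operatorname{gain}(\mathcal H)\ge\frac{n}{2\pi(1-\theta)}. \tag{7}
$$

Thus the offsets satisfy an ISS estimate in which the graph affects the transient, but affects the noise term only through $n$ and $\theta$. Since (6) bounds each clock separately, the noise cannot cause the common time to drift away either. The lower bound (7) is a standard eigenvalue computation of the kind used in [4]. The upper bound rests on the following result.

**Theorem 4.2.** *Every $n\times n$ weighted Laplacian $L$ satisfies*
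$$
\int_0^\infty\|Le^{-tL}\|\,dt\le Cn. \tag{8}
$$

No connectivity, reversibility, or diagonalizability is assumed. In particular, the distribution of any Markov chain with $n$ states traces a curve of length $O(n)$ in total variation. The constant produced by our proof is large, and we have not optimized it.

## 5 Key Properties of Laplacian Flows and Proofs of the Main Results

Fix a weighted Laplacian $L\ne0$, and let $g(t)=\|LP_t\|>0$. Since $P_t$ is stochastic and commutes with $L$, the function $g$ is bounded and nonincreasing, and $\|L^2P_t\|\le g(t/2)^2$.

### 5.1 Counting Modes

For $s>0$ and $U\subset\mathcal V$, define
$$
A_s=s(sI+L)^{-1},\qquad N(s)=\operatorname{tr}A_s,\qquad\kappa_U(t)=\operatorname{tr}e^{-tL}-\operatorname{tr}e^{-tL^U}.
$$
The matrix $A_s$ is stochastic, so $0\le N\le n$. Killing decreases transition probabilities, so $0\le\kappa_U\le n$. One can regard $N(s)=\sum_\lambda s/(s+\lambda)$ as a smoothed count of the eigenvalues of $L$ that are slower than $s$.

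**Lemma 5.1.** *The function $N$ is nondecreasing. For each $s>0$ and each $U\subset\mathcal V$,*
$$
\|A_s-A_s^2\|\le2sN'(s), \tag{9}
$$
$$
N'(s)\ge\int_0^\infty(1-st)e^{-st}\kappa_U(t)\,dt. \tag{10}
$$

### 5.2 Path Decomposition

Let $f_k(t)=t^{k-1}e^{-t}/(k-1)!$, $t>0$, be the density of a sum of $k$ independent unit exponential variables. The next lemma represents the chain observed at a random time with this density.

**Lemma 5.2.** *Given a node $i$ and an integer $k\ge1$, there exist random paths $\pi_1,\dots,\pi_k$ and point processes $\Xi_1,\dots,\Xi_k$ on $(0,\infty)$ with the following properties.*

1. *Given the paths, the $\Xi_l$ are independent Poisson processes with intensities $t^{-1}e^{-t}\kappa_{\pi_l}(t)\,dt$.*
2. *If $\xi_l$ is the sum of the points of $\Xi_l$, then, unconditionally, $\xi_1,\dots,\xi_k$ are independent unit exponential variables.*
3. *If $S=\sum_l\xi_l$ and $J$ is the last node of $\pi_k$, then $\mathbb P(S\in dt,\,J=j)=f_k(t)(P_t)_{ij}\,dt$.*

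### 5.3 Motion at a Single Time Scale

The number $Tg(T)$ measures the length traveled at times of order $T$. Call $T>0$ *regular* if
$$
g(t)\le4(T/t)^2g(T)\qquad\forall t\in(0,T].
$$
The following lemma is the main step. It charges the length traveled at a regular time to an increase of $N$ over one octave.

**Lemma 5.3.** *There exist absolute constants $K_*,b,C_*>0$ such that, for each regular $T$, the number $K=Tg(T)$ satisfies*
$$
K\le4(1+16K)^2\big(N(2/T)-N(1/T)\big). \tag{11}
$$
*If $K\ge K_*$, then also*
$$
K\le C_*\big(N(2q)-N(q)\big),\qquad q=bK^2/T. \tag{12}
$$

### 5.4 Proof of Theorem 4.2

For $l\in\mathbb Z$, put $K_l=2^lg(2^l)$. By monotonicity, $\int_0^\infty g\le\sum_lK_l$. Call $l$ a *record* if $2^rK_r\le2^lK_l$ for all $r\le l$.

The positive numbers $2^rK_r$ tend to zero as $r\to-\infty$. For each $l$, their maximum over $r\le l$ is therefore attained at a record $r$, and then $K_l\le2^{r-l}K_r$. Consequently,
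$$
\int_0^\infty g(t)\,dt\le2\sum_{l\text{ record}}K_l. \tag{13}
$$
If $l$ is a record, then $2^l$ is regular. Indeed, for $t\le2^l$ with $2^r\le t<2^{r+1}$,
$$
g(t)\le g(2^r)\le4^{l-r}g(2^l)\le4(2^l/t)^2g(2^l).
$$

By (11) and telescoping, the records with $K_l<K_*$ contribute at most $4(1+16K_*)^2n$ to the sum in (13).

For each remaining record, put $q_l=bK_l^2\,2^{-l}$, and assign $l$ to group $r\in\mathbb Z$ if $2^r\le q_l<2^{r+1}$. By (12), every member of group $r$ satisfies
$$
K_l\le C_*\Delta_r,\qquad\Delta_r=N(2^{r+2})-N(2^r).
$$
If $l'\le l$ belong to the same group, then $q_{l'}\le2q_l$, which gives $K_{l'}\le\sqrt2\,2^{(l'-l)/2}K_l$. Thus the sum of $K_l$ over any finite subset of group $r$ is at most
$$
\frac{\sqrt2}{1-2^{-1/2}}\,C_*\Delta_r\le5C_*\Delta_r.
$$
Since $\sum_r\Delta_r\le2n$, these records contribute at most $10C_*n$. This proves (8). ∎

### 5.5 Aperiodic Products

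The next lemma compares a product of lazy steps with the semigroup, at a time determined by the variance of the steps.

**Lemma 5.4.** *Let $W$ be stochastic, let $p_1,\dots,p_k\in[0,1]$, and put $V=\sum_rp_r(1-p_r)$. Then there is a matrix $B$ with $\|B\|\le C$ such that*
$$
\prod_{r=1}^k\big((1-p_r)I+p_rW\big)=e^{-V(I-W)/2}B.
$$

**Proposition 5.5.** *For each $n\times n$ stochastic matrix $W$ and each sequence $p_l\in[0,1]$,*
$$
\sum_{l\ge1}p_l(1-p_l)\,\Big\|(I-W)\prod_{r<l}\big((1-p_r)I+p_rW\big)\Big\|\le Cn. \tag{14}
$$

*Proof.* Take $L=I-W$, $v_l=p_l(1-p_l)$, and $V_l=v_1+\dots+v_l$. By Lemma 5.4, the $l$-th term is at most $Cv_l\,g(V_{l-1}/2)$. Since $\|L\|\le2$ and $v_l\le1/4$, each $t\in[V_{l-1}/2,V_l/2]$ satisfies
$$
g(V_{l-1}/2)\le\|e^{(t-V_{l-1}/2)L}\|\,g(t)\le e^{1/4}g(t).
$$
Hence the $l$-th term is at most $C\int_{V_{l-1}/2}^{V_l/2}g$. Sum over $l$ and apply Theorem 4.2. ∎

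### 5.6 Proof of Theorem 4.1

*Upper bound.* By the definition of $\theta$, the matrix $W=I-D(T_2)\mathcal L/\theta$ is stochastic. Under (H1), with common exponent $h$,
$$
D(\nu)\mathcal L=p(\nu)(I-W),\qquad p(\nu)=\theta\,\frac{\varphi_h(\nu)}{\varphi_h(T_2)}\in[0,\theta].
$$
Let $t\in[t_j,t_{j+1}]$. Put $p_l=p(t_{l+1}-t_l)$ for $l<j$, and $p_j=p(t-t_j)$. Iterating (5) gives
$$
z(t)=-\sum_{l=1}^jp_l(I-W)\prod_{r=l+1}^j\big((1-p_r)I+p_rW\big)\,m_l. \tag{15}
$$
Since $p_l\le p_l(1-p_l)/(1-\theta)$, Proposition 5.5, applied to the reversed sequence $p_j,\dots,p_1$, yields (6).

Under (H2), formula (15) holds at $t=t_{j+1}$ with all $p_l=\theta$, so (6) holds at the event times. By (5), each coordinate of $z$ is monotone between consecutive events. Hence (6) holds at all times.

*Nominal convergence.* The matrices $I-D(t_{j+1}-t_j)\mathcal L$ are stochastic. Their diagonal entries are at least $1-\theta$, and their entries on edges are at least $\min_i\gamma_i\varphi_{h_i}(T_1)$. By strong connectivity, any product of $n-1$ of them has all entries above a fixed positive number, and so contracts $\operatorname{osc}$ by a fixed factor. From one event to the next, $e^{\rm nom}$ is multiplied by such a matrix and incremented by $\int_{t_j}^{t_{j+1}}\varepsilon_a$. This increment decays exponentially, because the estimator polynomial $s^2+s+\mu_i$ is Hurwitz. Thus $\operatorname{osc}e^{\rm nom}(t_j)$ decays exponentially. The same holds between events, since $I-D(\nu)\mathcal L$ is stochastic for all $\nu\in[0,T_2]$.

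*Lower bound.* Let $\mathcal N(i)=\{i+1\}$ modulo $n$, and take every interval equal to $T_2$. With $\zeta=\exp(2\pi\mathrm i/n)$, the vector $x_k=\zeta^k$ is an eigenvector of $(1-\theta)I+\theta W$, with eigenvalue $\lambda=1-\theta+\theta\zeta$.

Fix $j$. For $l\le j$, choose $m_l=-\operatorname{Re}(c_lx)$, where $|c_l|=1$ and $c_l(1-\lambda)\lambda^{j-l}\ge0$. By (15),
$$
z_k(t_{j+1})=\cos(2\pi k/n)\,|1-\lambda|\sum_{r=0}^{j-1}|\lambda|^r.
$$
The vector of cosines has maximum one and mean zero, so its oscillation is at least one. Letting $j\to\infty$,
$$
\operatorname{gain}(\mathcal H)\ge\frac{|1-\lambda|}{1-|\lambda|^2}=\frac{2\theta\sin(\pi/n)}{4\theta(1-\theta)\sin^2(\pi/n)}\ge\frac n{2\pi(1-\theta)}.\qquad∎
$$

**Remark 5.6.** On the cycle, $\theta\ge1$ gives $|\lambda|\ge1$, and synchronization can fail even without noise. The restriction $\theta<1$ is therefore necessary for a result that covers all strongly connected digraphs.

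## 6 Robustness to Mismatched Holds

### 6.1 Exponential Amplification

The controller in [1] allows each node its own exponent $h_i$. By Theorem 4.1, neither this freedom nor aperiodic communication is harmful on its own. Together, they can destroy the linear bound.

**Theorem 6.1.** *Fix $0<T_1<T_2$, exponents $h\ne h'$, and $\gamma>0$ such that*
$$
2\gamma\max\{\varphi_h(T_2),\varphi_{h'}(T_2)\}<1.
$$
*There exists $c>0$ with the following property. For each $n\ge4$, there is a strongly connected digraph with $n$ nodes and in-degrees at most two on which the parameters $\gamma_i=\gamma$, $h_1=h'$, $h_2=\dots=h_n=h$ give*
$$
\operatorname{gain}(\mathcal H)\ge c\,2^{n/2}.
$$

*Proof.* Let $r=\lfloor n/2\rfloor$. Split the nodes into the halves $\{1,\dots,r\}$ and $\{r+1,\dots,n\}$, whose *bases* are the nodes $1$ and $r+1$. Each node $i$ listens to $i+1$ modulo $n$. Each node that is not a base also listens to the base of its own half.

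Let the intervals alternate between $T_1$ and $T_2$. Put $D_1=D(T_1)$, $D_2=D(T_2)$, and $\rho=\varphi_h(T_1)/\varphi_h(T_2)\in(0,1)$. Let $\mathbf b$ be the first coordinate vector. Use the noise $\mathbf b$ at the start of each short interval, and the noise $D_1\mathcal L\mathbf b-\rho\mathbf b$ at the start of each long one. All entries of both vectors lie in $[-1,1]$. By (5), a short interval followed by a long one maps $z$ to
$$
Mz+(\rho D_2-D_1)\mathcal L\mathbf b=Mz+\beta\mathbf b,
$$
where
$$
M=(I-D_2\mathcal L)(I-D_1\mathcal L),\qquad\beta=\gamma\big(\rho\varphi_{h'}(T_2)-\varphi_{h'}(T_1)\big).
$$
We have $\beta\ne0$, because
$$
\frac{\varphi_h(T_2)}{\varphi_h(T_1)}=1+\frac{\int_{T_1}^{T_2}\exp(h(s-T_1))\,ds}{\int_0^{T_1}\exp(h(s-T_1))\,ds}
$$
is strictly increasing in $h$. After $k$ such pairs of intervals,
$$
z_1-z_{r+1}=\beta\sum_{l=0}^{k-1}\big((M^l)_{11}-(M^l)_{r+1,1}\big). \tag{16}
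$$

Each factor of $M$ is the transition matrix of a walk that either stays at $i$ or moves to a uniformly chosen element of $\mathcal N(i)$. To leave its half, a walk started at a base must at some point make at least $r$ consecutive moves $i\to i+1$, beginning at that base. All but the first of these moves have conditional probability $1/2$. There are at most $2l$ moves in $l$ steps of $M$, so the probability of having left the half is at most $l\,2^{2-r}$.

In each factor, a walk at node $1$ stays there with probability at least $1/2$. Hence $M_{i1}\ge c_0:=\gamma\varphi_h(T_2)/2$ for all $i\le r$; for $i=1$, this follows from $c_0<1/4$. Therefore
$$
(M^l)_{11}\ge c_0(1-l\,2^{2-r}),\qquad(M^l)_{r+1,1}\le l\,2^{2-r}. \tag{17}
$$
Each summand in (16) with $l\le c_02^{r-4}$ is thus at least $c_0/2$. Taking $k=\lceil c_02^{r-4}\rceil$ gives $\operatorname{gain}(\mathcal H)\ge|\beta|c_0^2\,2^{r-5}$. ∎

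### 6.2 A Truncated Hold

In this example, the schedule changes the relative sizes of the steps that the nodes take. This cannot happen if every correction ends before the next event.

**Corollary 6.2.** *Given a strongly connected digraph, suppose that each node $i$ resets $\eta_i$ to zero a fixed time $\delta_i\in(0,T_1)$ after each event. If $\theta':=\max_i\gamma_id_i\varphi_{h_i}(\delta_i)<1$, then (6) holds with $\theta'$ in place of $\theta$, for arbitrary exponents $h_i$ and arbitrary $T_2\ge T_1$.*

*Proof.* In (5), $\varphi_{h_i}(\nu)$ is replaced by $\varphi_{h_i}(\min\{\nu,\delta_i\})$. The update from one event to the next no longer depends on the interval, and the proof under (H2) applies. ∎

**Remark 6.3.** The noise model in Remark 3.1 is also needed. Consider the digraph above with identical nodes and periodic events. A constant error on the single link into node $1$ adds a fixed multiple of $\mathbf b$ to $z$ at each step. The estimates (17) hold for the one-step matrix as well, and again give an offset exponential in $n$.

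## 7 Comparisons and Examples

**Estimates based on mixing.** Applied to $W$ on the unit cube $[-1,1]^n$, [6, Theorem 1] bounds the norm in the $l$-th term of (14) by $2/\sqrt{\pi V_{l-1}}$. For constant steps, summing this bound up to the mixing time and using geometric decay afterward gives an estimate of the order of the square root of the mixing time. On the digraph of Theorem 6.1 with $h'=h$, the escape probabilities computed above show that the mixing time is at least a constant times $2^{n/2}$. That estimate is then exponential in $n$, whereas (6) is linear.

**Quantized consensus.** Proposition 5.5 with constant steps gives the following statement about matrix powers.

**Corollary 7.1.** *If $P$ is an $n\times n$ stochastic matrix with diagonal entries at least $\alpha\in(0,1)$, then*
$$
\sum_{k\ge0}\|P^{k+1}-P^k\|\le\frac{Cn}\alpha,\qquad\|P^{k+1}-P^k\|\le\frac{Cn}{\alpha(k+1)}\quad\forall k\ge0.
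$$

*Proof.* Write $P=\alpha I+(1-\alpha)W$ and take $p_l=1-\alpha$ in (14). The second bound follows because the summands are nonincreasing. ∎

The update studied in [4] is $x^+=x+(P-I)Q(x)$, where $Q$ is a quantizer. If $|Q(x)-x|_\infty\le\Delta$, Corollary 7.1 shows that its trajectory stays within $Cn\Delta/\alpha$ of the unquantized trajectory, at every node and every time. This requires neither double stochasticity nor any information on the spectrum of $P$.

## 8 Conclusion

For $\theta<1$, with a common hold exponent or periodic events, the worst-case amplification of timestamp errors by HyNTP is of order $n/(1-\theta)$. The upper bound follows from a linear bound on the length of finite Markov semigroups. Under aperiodic events, one mismatched exponent can make the amplification exponential, and truncating the hold prevents this. We leave open the best constant in (8).

## A Appendix

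### A.1 Proof of Lemma 5.1

Let $B(s)=s(sI+L^U)^{-1}=\int_0^\infty se^{-st}e^{-tL^U}dt$. This matrix is nonnegative, has row sums at most one, and satisfies $sB'=B-B^2$. Let $\sigma_j$ and $\sigma_U$ be the hitting times of $j$ and $U$. By the strong Markov property,
$$
B_{ij}(s)=H_{ij}(s)B_{jj}(s),\qquad H_{ij}(s)=\mathbb E_i\big[e^{-s\sigma_j};\ \sigma_j<\sigma_U\big].
$$
The function $H_{ij}$ is nonincreasing, with values in $[0,1]$. Hence $(B^2)_{jj}=\sum_iB_{ji}B_{ij}\le B_{jj}$, so $B_{jj}'\ge0$. Differentiating
$$
N(s)-\operatorname{tr}B(s)=s\int_0^\infty e^{-st}\kappa_U(t)\,dt
$$
gives (10).

Now take $U=\emptyset$, so that $B=A_s$ and $N'\ge0$. We have $B_{ij}'\le H_{ij}B_{jj}'\le B_{jj}'$. The positive entries in any row of $B'$ therefore sum to at most $N'$. Each row of $B'$ sums to zero, so $\|B'\|\le2N'$, which is (9). ∎

### A.2 Proof of Lemma 5.2

Let $F_\pi(s)=\det(sI+L^\pi)/\det(sI+L)$. Then
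$$
-(\log F_\pi)'(s)=\operatorname{tr}(sI+L)^{-1}-\operatorname{tr}(sI+L^\pi)^{-1}=\int_0^\infty e^{-st}\kappa_\pi(t)\,dt.
$$
Integration over $[1,1+x]$ gives
$$
F_\pi(1+x)=F_\pi(1)\exp\Big(-\int_0^\infty\frac{1-e^{-xt}}t\,e^{-t}\kappa_\pi(t)\,dt\Big). \tag{18}
$$

Define one round, started at $i$, as follows. Choose a path $\pi$ beginning at $i$ with probability $w(\pi)F_\pi(1)$. These probabilities sum to one by (1), since $(I+L)^{-1}$ is stochastic. Then draw a Poisson process with intensity $t^{-1}e^{-t}\kappa_\pi(t)\,dt$, and let $\xi$ be the sum of its points. By (1), (2), and (18),
$$
\mathbb E\big[e^{-x\xi};\ \pi\text{ ends at }j\big]=\big[((1+x)I+L)^{-1}\big]_{ij}. \tag{19}
$$

Perform $k$ rounds, each started at the last node of the preceding path. The choice of a path does not depend on the earlier Poisson processes, so item 1 holds. The sum of (19) over $j$ is $1/(1+x)$ for every $i$. Thus each $\xi_l$ is a unit exponential variable conditionally on all earlier rounds, which proves item 2. Finally,
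$$
\mathbb E[e^{-xS};J=j]=\big[((1+x)I+L)^{-k}\big]_{ij}=\int_0^\infty e^{-xt}f_k(t)(P_t)_{ij}\,dt,
$$
and uniqueness of Laplace transforms proves item 3. ∎

### A.3 Proof of Lemma 5.3

**Proof of (11).** Since $s(A_s-A_s^2)=LA_s^2$,
$$
LP_T=s(A_s-A_s^2)\big[(I+L/s)P_{T/2}\big]^2.
$$
For $s\ge1/T$, regularity gives $\|(I+L/s)P_{T/2}\|\le1+Tg(T/2)\le1+16K$. By (9),
$$
g(T)\,s^{-2}\le2(1+16K)^2N'(s).
$$
Integrating over $[1/T,2/T]$ proves (11).

**Proof of (12).** Replacing $L$ by $L/g(T)$ replaces $T$ by $K$ and $N(s)$ by $N(sg(T))$, and preserves regularity. We may therefore assume that
$$
T=K,\qquad g(K)=1,\qquad g(t)\le1+4K^2/t^2\quad\forall t>0. \tag{20}
$$
We must bound $N(2bK)-N(bK)$ below by a constant times $K$. Below, "large $K$" means larger than an absolute constant.

*Step 1: a smooth test function.* Choose $i$ such that row $i$ of $LP_K$ has $\ell_1$ norm one, and let $p(t)$ be row $i$ of $P_t$. For $t\le K$, we have $p'(K)=p'(t)P_{K-t}$, so $|p'(t)|_1\ge1$. For all $t$, we have $|p'(t)|_1\le g(t)$ and $|p''(t)|_1\le g(t/2)^2$.

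Let $k=\lfloor K/2\rfloor$ and $u=f_kp$, extended by zero to $t\le0$. For large $K$, the function $u$ is twice continuously differentiable on $\mathbb R$. Write $\|u\|_{L^1}=\int|u(t)|_1dt$. We use the identities
$$
f_k'=f_{k-1}-f_k,\qquad\int_0^\infty t^{-r}f_l(t)\,dt=\frac1{(l-1)\cdots(l-r)}\quad(r<l).
$$
Together with (20), they give an absolute constant $C_1$ such that, for large $K$,
$$
\|u''\|_{L^1}\le4+2\int(f_{k-1}+f_k)\,g\,dt+\int f_k(t)\,g(t/2)^2dt\le C_1.
$$
As $K\to\infty$, we have $\int_0^Kf_k\to1$ and $\int|f_k'|=2\max f_k\to0$. Thus, for large $K$,
$$
\|u'\|_{L^1}\ge\int_0^Kf_k-\int|f_k'|\ge\frac34.
$$

Fix a smooth, even probability density $\chi$ supported in $[-\delta,\delta]$, where $\delta=1/(4C_1)$. Set $\psi_j=-\chi*\operatorname{sgn}(u_j')$. Then $|\psi_j|\le1$ and $|\psi_j'|,|\psi_j''|\le C_2$ for an absolute constant $C_2\ge1$. Take the random objects of Lemma 5.2 for this $i$ and $k$. Integration by parts gives
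$$
\mathbb E\,\psi_J'(S)=\sum_j\int\psi_j'u_j=\sum_j\int\operatorname{sgn}(u_j')\,(\chi*u_j')\ge\|u'\|_{L^1}-\delta\|u''\|_{L^1}\ge\frac12. \tag{21}
$$

*Step 2: the small points have bounded variance with positive probability.* Put $\epsilon=1/(4C_2)$. Given the paths, $J$ is fixed, and the superposition of the $\Xi_l$ is a Poisson process with intensity $t^{-1}\Lambda(dt)$, where
$$
\Lambda(dt)=e^{-t}\sum_{l=1}^k\kappa_{\pi_l}(t)\,dt.
$$
Let $Y$ be the sum of its points in $(0,\epsilon]$. The conditional mean and variance of $Y$ are
$$
y=\Lambda(0,\epsilon],\qquad v=\int_0^\epsilon t\,\Lambda(dt).
$$
Here $v>0$, since $\kappa_\pi$ is continuous and $\kappa_\pi(0)\ge1$.

Let a superscript $\pi$ denote conditioning on the paths. The Cauchy–Schwarz inequality, (3), and Taylor's formula give
$$
\sqrt v\ge\operatorname{Cov}^\pi(Y,\psi_J(S))\ge v\Big(\mathbb E^\pi\psi_J'(S)-\frac{\epsilon C_2}2\Big).
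$$
Hence $\mathbb E^\pi\psi_J'(S)\le1/8+v^{-1/2}$, which is at most $1/4$ when $v>64$. In all cases, $\mathbb E^\pi\psi_J'(S)\le C_2$. By (21), $1/2\le1/4+C_2\,\mathbb P(v\le64)$, that is,
$$
\mathbb P(v\le64)\ge\epsilon. \tag{22}
$$

*Step 3: the small points carry a fixed fraction of the time.* Define the absolute constant $a=\frac13\int_0^\epsilon te^{-t}dt$. If $\xi_l\le\epsilon$, then every point of $\Xi_l$ lies in $(0,\epsilon]$. Thus $Y\ge\sum_l\xi_l\mathbf 1_{\{\xi_l\le\epsilon\}}$. The summands are independent, with mean $3a$ and variance at most one. Applying Chebyshev's inequality to this sum, and then to $Y$ conditionally on the paths, gives
$$
\mathbb P(Y<2ak)\le\frac1{a^2k},\qquad\mathbb P(v\le64,\ y<ak,\ Y\ge2ak)\le\frac{64}{a^2k^2}.
$$
By (22), $\mathbb P(v\le64,\ y\ge ak)\ge\epsilon/2$ for large $K$.

Moreover, $\mathbb E\Lambda(0,\infty)=\mathbb ES=k$, so $\mathbb P(\Lambda(0,\infty)>4k/\epsilon)\le\epsilon/4$. There is therefore a realization of the paths for which
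$$
\Lambda(0,\epsilon]\ge ak,\qquad\int_0^\epsilon t\,\Lambda(dt)\le64,\qquad\Lambda(0,\infty)\le\frac{4k}\epsilon. \tag{23}
$$

*Step 4: counting modes.* Fix this realization. Summing (10) over $U=\pi_1,\dots,\pi_k$ gives
$$
kN'(s)\ge\int_0^\infty(1-st)e^{-(s-1)t}\,\Lambda(dt).
$$
For $s\ge1$, the integrand is at least $1-2st$, and we use this bound on $(0,\epsilon]$. On $(\epsilon,\infty)$, the integrand is at least $-ste^{-(s-1)t}$. This in turn is at least $-a\epsilon/16$ once $s$ exceeds an absolute constant $s_0\ge1$. By (23),
$$
kN'(s)\ge ak-128s-\frac{ak}4\ge\frac{ak}2\qquad\text{for }s_0\le s\le\frac{ak}{512}.
$$
Let $b=a/3072$. For large $K$, we have $k\ge K/3$ and $bK\ge s_0$, so $[bK,2bK]$ lies in this range. It follows that $N(2bK)-N(bK)\ge abK/2$, which proves (12) with $C_*=2/(ab)$. ∎

### A.4 Proof of Lemma 5.4

Expand the entire function
$$
f(\zeta)=e^{V(1-\zeta)/2}\prod_r(1-p_r+p_r\zeta)=\sum_{j\ge0}c_j\zeta^j,
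$$
and take $B=f(W)$. Since $\|W^j\|=1$, it suffices to show that $\sum_j|c_j|\le C$.

Let $v_r=p_r(1-p_r)$ and $\omega=\sum_rp_r-V/2$. Define
$$
F(x)=e^{-\mathrm i\omega x}f(e^{\mathrm ix})=e^{V(1-e^{\mathrm ix}+\mathrm ix)/2}\prod_rb_r(x),\qquad b_r(x)=e^{-\mathrm ip_rx}(1-p_r+p_re^{\mathrm ix}).
$$
Direct computation gives
$$
|b_r(x)|^2=1-2v_r(1-\cos x)\le e^{-2v_r(1-\cos x)},\qquad|b_r'(x)|=v_r|e^{\mathrm ix}-1|\le v_r|x|.
$$
The exponential factor in $F$ has modulus $e^{V(1-\cos x)/2}$, and its logarithmic derivative has modulus at most $V|x|/2$. Using $v_r\le1/4$ and $1-\cos x\ge2x^2/\pi^2$, we obtain
$$
|F(x)|\le e^{-Vx^2/\pi^2},\qquad|F'(x)|\le3V|x|\,e^{-Vx^2/\pi^2}\qquad\forall x\in[-\pi,\pi].
$$
With $R=\sqrt{1+V}$, Parseval's identity gives $\sum_j|c_j|^2\le C/R$ and $\sum_j(j-\omega)^2|c_j|^2\le CR$. By the Cauchy–Schwarz inequality,
$$
\Big(\sum_j|c_j|\Big)^2\le\sum_j\frac1{R^2+(j-\omega)^2}\ \sum_j\big(R^2+(j-\omega)^2\big)|c_j|^2\le\frac CR\cdot CR.
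$$
The right-hand side is an absolute constant. ∎
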